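# A Sharp Computational Threshold for Posterior Inclusion Probabilities in Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong showed that the variable-complexity weighted-Tempered Gibbs Sampler (VC-wTGS) estimates posterior inclusion probabilities (PIPs) with mean squared error $O((P/S)^2\log T/T)$ after $T$ iterations, where the constant depends on the dataset. We determine when the PIPs can be estimated in polynomial time at all. Consider data from the same spike-and-slab model, with an i.i.d. Gaussian design, $P$ covariates, $k$ expected active covariates and $N=\alpha k\log(P/k)$ observations. There is a threshold $\alpha_*\approx0.428$. Above it, $O(P)$ conditional PIP computations give any fixed relative error. Below it, we give an explicit formula for the smallest relative squared error of any polynomial-time estimator, and this error exceeds $0.82$, although the exact PIPs identify almost all active covariates. The lower bound assumes that sparse principal component analysis with a negative spike is hard in a range polynomially far from known algorithms. The assumption involves no sharp constant.

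## 1 Introduction

Markov chain Monte Carlo (MCMC) is the standard computational tool for Bayesian variable selection. Its main output is the vector of PIPs, each of which is a sum over $2^P$ models. The weighted-Tempered Gibbs Sampler (wTGS) of Zanella and Roberts [1] computes $P$ conditional PIPs per iteration and uses them to choose a coordinate to flip. Jankowiak [2] lowered this cost to $S\ll P$. Truong [3] made the cost random with mean $S$, and bounded the error of the Rao-Blackwellized estimator after $T$ iterations. That bound concerns a fixed dataset. It does not say whether a polynomial budget suffices as the dimension grows.

Polynomial-time posterior sampling is known under strong conditions on the design and the signal [4]. For Gaussian designs the required sample size has been lowered in [5], and to $k$ times logarithmic factors in [6]. However, at a high signal-to-noise ratio the posterior is already informative when $N\ll k\log(P/k)$ [7].

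For binary coefficients, Gamarnik and Zadik [8] conjectured that efficient recovery needs order $k\log P$ observations, and gave geometric evidence. Bandeira et al. [9] proved low-degree lower bounds for the associated testing problem. Hardness by reduction is known in other settings: correlated designs [10, 11, 12], unidentifiable parameters [12], and mixtures of regressions [13]. To our knowledge, no reduction has reached sample sizes of order $k\log(P/k)$ for ordinary regression with an isotropic Gaussian design.

In this paper, we give such a reduction, and it attains the exact constant. Our contributions are as follows:

- We give a scheme that uses $O(P)$ conditional PIP computations and has relative error arbitrarily close to an explicit function $r(\alpha)$. This function vanishes for $\alpha>\alpha_*\approx0.428$ and exceeds $0.82$ for $\alpha<\alpha_*$.
- We show that no polynomial-time estimator improves on $r(\alpha)$, assuming the hardness of negatively spiked sparse principal component analysis (PCA). This is the main result. It covers VC-wTGS for every $S$, and every other sampler.
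- Under the same assumption, we show that approximate recovery of binary coefficients with noise variance $\tau$ needs $(2-o(1))(k+\tau)\log(P/k)$ observations.

The scheme follows stagewise matching pursuit [14] and adaptive successive decoding [15]. Recursions like the one in its analysis appear in [15] and in message passing at sublinear sparsity [16].

The lower bound starts from a fact also used by Brennan and Bresler [13]: given the response, a Gaussian design is a negatively spiked matrix plus a mean shift on the active columns. A reduction cannot apply this shift directly, because it does not know those columns. We shift every candidate column and then hide the false candidates among the null covariates. There are enough null covariates for this exactly up to the point where the scheme stalls.

## 2 Preliminaries

### 2.1 Mathematical Backgrounds

We write "w.h.p." for "with probability tending to one", and $\|\cdot\|$ for the Euclidean norm. Algorithms may be randomized and know the model parameters. As is usual for Gaussian problems, real arithmetic and sampling from standard distributions have unit cost.

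We use two classical results.

- **Singular values** [17]. If $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
- **Sunflower lemma** [18]. Any family of more than $q!(s-1)^q$ sets of size $q$ contains $s$ sets whose pairwise intersections all equal one set, called the core. The usual greedy proof finds them in time polynomial in the size of the family.

Our hardness assumption concerns the following problem.

**Definition 1.** Fix $c\in(1/2,1)$ and $d>1-c$. For an integer $M$, let $s=\lceil M^c\rceil$ and $D=\lceil M^d\rceil$. Index $sD$ coordinates by $(g,\ell)\in[s]\times[D]$. Draw $\ell_1,\dots,\ell_s$ independently and uniformly from $[D]$, and put $u=s^{-1/2}\sum_g e_{(g,\ell_g)}$. An instance of $\mathrm{NSPCA}(c,d)$ is a matrix $G\in\mathbb R^{M\times sD}$ whose rows, given $u$, are i.i.d.
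$$\mathcal N\big(0,\;I-(1-1/M)\,uu^T\big).$$

Thus the columns form $s$ lists, and one hidden column from each list gives an unusually small sum.

**Hypothesis 1 (recovery).** For all such $c,d$ and every $\eta>0$, each polynomial-time algorithm that maps $G$ to a unit vector $\hat u$ satisfies $\mathbb P(|\langle\hat u,u\rangle|\ge\eta)\to0$.

**Hypothesis 2 (testing).** For some $c\in(1/2,1)$, every polynomial-time test between $\mathrm{NSPCA}(c,1)$ and a standard Gaussian matrix has advantage tending to zero.

Spectral methods need $M$ of order $sD$, and methods based on pairwise correlations need $M$ of order $s^2$, up to logarithms. Definition 1 falls short of both by a polynomial factor.

Negatively spiked PCA serves as a source of hardness in [10, 11, 19, 20]. Those papers use signed spikes, whereas ours is nonnegative with one entry per list. We therefore check the standard low-degree evidence for our version. The proof is in Appendix A.

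**Lemma 1.** Let $d>c$. Write $\mathbb E_1$ for expectation under $\mathrm{NSPCA}(c,d)$ and $\mathbb E_0$ for a standard Gaussian matrix. Every polynomial $f$ of degree at most $s^2/(4eM)$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|^2\le (s/D)\operatorname{Var}_0f.$$

For $d<1/2$, the sum of all columns reveals that a spike is present. In that range only the recovery form is plausible, and Lemma 1 does not address it.

### 2.2 Problem Set-up

We use the model of [2, 3] with a random design:

- $X\in\mathbb R^{N\times P}$ has i.i.d. $\mathcal N(0,1)$ entries and columns $x_1,\dots,x_P$;
- $\gamma_j\sim\mathrm{Bern}(h)$ independently;
- $\sigma^2\sim\mathrm{InvGamma}(\nu_0/2,\nu_0\lambda_0/2)$;
- $\beta_\gamma\sim\mathcal N(0,\sigma^2\tau^{-1}I)$;
- $Y\sim\mathcal N(X_\gamma\beta_\gamma,\sigma^2I)$.

The dataset is $\mathcal D=\{X,Y\}$, and $\mathrm{PIP}(j)=p(\gamma_j=1|\mathcal D)$. We fix $\alpha,\theta,\nu_0,\lambda_0>0$ and let $k\to\infty$ with
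$$P=\lceil k^{1+\theta}\rceil,\qquad h=k/P,\qquad L=\log(P/k),\qquad N=\lceil\alpha kL\rceil .$$
The precision $\tau$ is bounded away from zero and is $o(k)$. In particular, it may be any fixed positive number.

Let $\Gamma=\{j:\gamma_j=1\}$ and $K=|\Gamma|$. In the proofs we multiply $Y$ by $\sqrt\tau/\sigma$, so that
$$Y=\sum_{j\in\Gamma}b_jx_j+\sqrt\tau\,x_0,\qquad b_j\sim\mathcal N(0,1),\quad x_0\sim\mathcal N(0,I_N).\tag{1}$$

The relative error of an estimator $\hat E\in\mathbb R^P$ is
$$\mathrm{Err}(\hat E)=\frac1k\sum_{j=1}^P\big(\hat E_j-\mathrm{PIP}(j)\big)^2 .$$
By Lemma 2 below, the estimator $\hat E=0$ has error $1+o_P(1)$.

For $b\sim\mathcal N(0,1)$, define
$$m(t)=\mathbb E\big[b^2\mathbf 1\{|b|\le t\}\big],\qquad \alpha_*=\max_{t>0}\frac{2m(t)}{t^2},$$
$$t_*(\alpha)=\max\{t\ge0:\alpha t^2=2m(t)\},\qquad r(\alpha)=\mathbb P\big(|b|\le t_*(\alpha)\big).$$

Let $\varphi$ be the standard normal density. The derivative of $m(t)/t^2$ has the sign of $t^3\varphi(t)-m(t)$. This function vanishes at $0$, has derivative $t^2(1-t^2)\varphi(t)$, and tends to $-1$. Hence $2m(t)/t^2$ rises strictly from $0$ to $\alpha_*$ and then falls strictly to $0$.

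It follows that $t_*$ is continuous away from $\alpha_*$ and vanishes for $\alpha>\alpha_*$. For $\alpha<\alpha_*$, every $t$ slightly smaller than $t_*(\alpha)$ satisfies $\alpha t^2<2m(t)$.

## 3 Main Results

### 3.1 Introduction to VC-wTGS

With probability $S/P$, an iteration of VC-wTGS makes a wTGS move and computes all $P$ conditional PIPs. Otherwise it keeps the current model. Its estimator $E_{j,T}$ is a weighted average of the computed conditional PIPs. The bound of [3] has the form
$$\mathbb E\big[(E_{j,T}-\mathrm{PIP}(j))^2\,\big|\,\mathcal D\big]\le C(\mathcal D)\Big(\frac PS\Big)^2\frac{\log T}{T}.\tag{2}$$

We need the formula for a conditional PIP [3, Appendix D]. For a model $A\subseteq[P]$ and $j\notin A$, put
$$\Pi_A=I-X_A(X_A^TX_A+\tau I)^{-1}X_A^T,\qquad R_A=Y^T\Pi_AY+\nu_0\lambda_0,\qquad d_j=\frac1{\tau+x_j^T\Pi_Ax_j}.$$
The conditional odds of including $j$ are
$$O_j(A)=\frac h{1-h}\sqrt{\tau d_j}\;e^{\Lambda_j},\qquad \Lambda_j=-\frac{N+\nu_0}2\log\Big(1-\frac{d_j(x_j^T\Pi_AY)^2}{R_A}\Big).\tag{3}$$

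### 3.2 A Scheme with a Bounded Number of Sweeps

Instead of flipping one coordinate after each sweep of conditional PIP computations, the following scheme adds all covariates with large odds.

> **Algorithm 1.** *Input:* the dataset, a margin $\varepsilon>0$ and a number of sweeps $J$.
>
> 1. Set $A_0=\emptyset$.
> 2. For $i=0,\dots,J-1$, set
> $$A_{i+1}=A_i\cup\big\{j\notin A_i:\ O_j(A_i)\ge h^{-\varepsilon}\sqrt{\tau/N}\big\}.$$
> 3. Output $\hat E_j=\mathbf 1\{j\in A_J\}$.

### 3.3 Theoretical Bounds

We first describe the exact PIPs and the output of Algorithm 1. The proofs are in Appendices B and C.

**Lemma 2.** For every $\alpha>0$, we have $\mathbb E\sum_j(\mathrm{PIP}(j)-\gamma_j)^2=o(k)$.

**Lemma 3.** Let $\alpha\ne\alpha_*$ and $\eta>0$. There are $\varepsilon$ and $J$, depending only on $\alpha$ and $\eta$, such that $|A_J\triangle\Gamma|\le(r(\alpha)+\eta)k$ w.h.p.

The reduction uses two tools. The first matches the unequal regression coefficients to the equal entries of $u$.

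**Lemma 4.** Fix $c\in(0,1)$ and $t>0$, and let $s=k^{c+o(1)}$. Given at most $2k$ numbers in $[0,t^2]$, one can find in polynomial time $s$ disjoint groups of equal size that contain all but $k^{(1+c)/2}$ of the numbers and whose sums differ by at most $k^{-4}$.

*Proof.* Fix an integer $q>10/(1-c)$. Suppose that $n\ge k^{(1+c)/2}$ numbers are unassigned. Sort their $q$-subsets by sum into bins of width $k^{-5}$. For large $k$, some bin contains at least
$$\binom nq\Big/(qt^2k^5+1)>q!\,s^q$$
subsets. Take a sunflower of $s$ sets from this bin and remove its core. This leaves $s$ disjoint nonempty sets of equal size whose sums differ by at most $k^{-5}$. Add one to each group and repeat. There are at most $k$ rounds. ∎

The second tool hides shifted columns among standard Gaussian ones. Its procedure does not see the columns to be hidden. Let $\varphi_N$ be the density of $\mathcal N(0,I_N)$.

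**Lemma 5.** Let $f_1,\dots,f_n$ be efficiently computable densities on $\mathbb R^N$, and let $n'\ge n$. Suppose that
$$\sum_i\mathbb P_{x\sim f_i}\big(f_i(x)>\varrho\,\varphi_N(x)\big)\le\xi\le\tfrac12 .$$
In time polynomial in $n'$ and $N$, one can generate $n'-n$ vectors with the following property. If one independent draw from each $f_i$ is added and all $n'$ vectors are shuffled, the result is within total variation $\xi+2n\varrho/n'$ of $n'$ i.i.d. $\mathcal N(0,I_N)$ vectors.

*Proof.* Run rejection sampling for $f_1,\dots,f_n$ in turn on one infinite i.i.d. Gaussian sequence. At stage $i$, accept $x$ with probability $f_i(x)/(\varrho\varphi_N(x))$ if this ratio is at most one, and reject it otherwise. Each stage takes at most $2\varrho$ proposals on average. Thus all stages finish within $n'$ proposals, except with probability $2n\varrho/n'$. Output the first $n'$ vectors with the accepted ones removed.

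The accepted values are independent of each other, of their positions, and of all other vectors. The $i$th has law $f_i$ conditioned on $f_i\le\varrho\varphi_N$. Replacing them by independent draws from the $f_i$ therefore changes the law of the sequence by at most $\xi$. ∎

The next lemma is the central step. It says that small coefficients cannot be located efficiently. We state it for a general slab and noise level.

**Lemma 6.** In (1), let the $b_j$ be i.i.d. from any fixed law that can be sampled efficiently, and define $m$ using that law. Let $\tau$ be bounded away from zero, with $\tau/k\to\kappa\in[0,\infty)$. Suppose that $m(t)>0$ and
$$1-3\varepsilon:=\frac{\alpha t^2}{2(\kappa+m(t))}<1 .$$
Let $H=\{j\in\Gamma:|b_j|\le t\}$. Under Hypothesis 1, every polynomial-time estimator $\hat E\in[0,1]^P$ and every $\eta>0$ satisfy
$$\mathbb P\Big(\sum_{j\in H}\hat E_j\ge\eta k,\ \ \|\hat E\|^2\le9k\Big)\to0.\tag{4}$$
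If $\theta>1/\varepsilon$, Hypothesis 2 can replace Hypothesis 1.

*Proof.* Suppose that the probability in (4) is at least $p>0$ for infinitely many $k$. Choose $0<d<\varepsilon\theta$ and $c\in(1/2,1)$ with $d>1-c$. Let $G$ be an instance of $\mathrm{NSPCA}(c,d)$ with $M=2N$ rows. We turn its first $N-1$ rows into regression data and keep the other rows for validation.

The regression model can be generated by drawing $K$, the coefficients, the $K$ active columns and the $P-K$ null columns, and then shuffling the columns. We work before the shuffle.

**Step 1: separate the direction of the response.** Treat the noise as a column $x_0$ with coefficient $b_0=\sqrt\tau$. Put $H_0=H\cup\{0\}$ and
$$V=\sum_{j\in H_0}b_j^2=(\kappa+m(t)+o_P(1))k,\qquad v=b_{H_0}/\sqrt V .$$
Condition on the coefficients. Then $X_{H_0}v=\rho a$, where $\rho\sim\chi_N$ and $a$ is a uniform unit vector. The variables $\rho$, $a$ and $X_{H_0}(I-vv^T)$ are independent.

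Write $x_j=z_ja+x_j^\perp$ for $j\in H_0$, and identify $a^\perp$ with $\mathbb R^{N-1}$. Given $a$:

- the vector $z$ equals $\rho v$ plus an independent $\mathcal N(0,I-vv^T)$ vector;
- the matrix $(x_j^\perp)_{j\in H_0}$ is independent of $z$ and has i.i.d. $\mathcal N(0,I-vv^T)$ rows.

Let $\mathbb Q$ be the law obtained by drawing $\rho$ from $\mathcal N(\sqrt{N-1},1)$ instead. The $\chi_N$ density has mode $\sqrt{N-1}$, its maximum tends to $\pi^{-1/2}$, and its logarithm has second derivative at most $-1$. Hence $\mathbb P\le2\mathbb Q$ for large $k$, and the event in (4) has $\mathbb Q$-probability at least $p/2$.

Under $\mathbb Q$, the $z_j$ are independent $\mathcal N(\mu b_j,1)$ variables, where $\mu=\sqrt{(N-1)/V}$. Moreover,
$$Y=ya+\sum_{j\in\Gamma\setminus H}b_jx_j,\qquad y=\sum_{j\in H_0}b_jz_j.\tag{5}$$
The reduction begins by drawing the coefficients, $a$ and the active columns from $\mathbb Q$, independently of $G$.

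**Step 2: choose the columns to replace.** Let $\zeta=\sqrt{2(1-2\varepsilon)L}$, and call $j\in H$ *good* if $|z_j|\le\zeta$. We have
$$\mu^2t^2/2=(1-3\varepsilon+o_P(1))L .$$
So, w.h.p. over the coefficients, each $j\in H$ is good with probability $1-o(1)$, uniformly in $j$.

Apply Lemma 4 to the numbers $b_j^2$ with $j$ good. This gives groups $I_1,\dots,I_s$ of a common size $B$. Let $H_1$ be their union and $H_2=H\setminus H_1$. Then $|H_2|=o_P(k)$. Define
$$\mathbf b=b_{H_1},\qquad V_1=\|\mathbf b\|^2+\tau,\qquad W=\sum_{j\in H_2}b_jx_j^\perp,\qquad w_j=-b_jW/V_1\quad(j\in H_1).$$
Each coordinate of $W$ has conditional variance at most $t^2|H_2|$, and $\|\mathbf b\|^2$ is of order $k$. Therefore
$$\max_{j\in H_1}\|w_j\|^2=o_P(N/k)=o_P(L).\tag{6}$$

Now condition on the coefficients, on $a$, on the set of good indices, and on the active columns outside $H_1$. The columns in $H_1$ then have the form
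$$x_j=z_ja+w_j+\tilde x_j.\tag{7}$$
Here the $z_j$ are independent $\mathcal N(\mu b_j,1)$ variables conditioned on $|z_j|\le\zeta$. The matrix $(\tilde x_j)_{j\in H_1}$ is independent of them and has i.i.d. centred Gaussian rows with covariance
$$\Sigma=I-\mathbf b\mathbf b^T/V_1 .$$
Indeed, the vectors $x_j^\perp$ with $j\in H_1\cup\{0\}$ are standard Gaussian vectors conditioned on $\sum b_jx_j^\perp=-W$.

The reduction discards the columns in $H_1$ and rebuilds them from $G$. The estimates in Steps 3 and 4 hold w.h.p. over the conditioning variables.

**Step 3: build $D$ candidates for each group.** Since $V_1/\tau=O(k)$, we have $\|\mathbf b\|^2/V_1\le1-1/M$. Choose $\lambda\in[0,1]$ with $\lambda(1-1/M)=\|\mathbf b\|^2/V_1$. Multiply the first $N-1$ rows of $G$ by $\sqrt\lambda$ and add independent $\mathcal N(0,1-\lambda)$ entries. The resulting matrix $G'$ has row covariance $I-(\|\mathbf b\|^2/V_1)uu^T$.

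Let $c_g=b_{I_g}/\|b_{I_g}\|$. Expand each column of $G'$ into $B$ columns by setting
$$(\tilde x_{j,\ell})_{j\in I_g}=G'_{(g,\ell)}\,c_g^T+Z_{g,\ell}\,(I-c_gc_g^T),$$
where the $Z_{g,\ell}$ are fresh standard Gaussian matrices. Draw independent $z_{j,\ell}$ from the truncated law in (7), and set
$$x_{j,\ell}=z_{j,\ell}\,a+w_j+\tilde x_{j,\ell}\qquad(j\in H_1,\ \ell\in[D]).$$
For $j\in I_g$, call $x_{j,\ell}$ *true* if $\ell=\ell_g$ and *false* otherwise. The reduction does not know which are true.

Condition on $u$. The matrix of true vectors $\tilde x_{j,\ell_g}$ has i.i.d. Gaussian rows with covariance
$$\Sigma'=I-\mathbf b'\mathbf b'^T/V_1,\qquad \mathbf b'_{I_g}=\frac{\|\mathbf b\|}{\sqrt s}\,c_g .$$
Lemma 4 and $\|\mathbf b\|^2/s\ge1$ give $\|\mathbf b-\mathbf b'\|^2\le sk^{-8}\le k^{-7}$. Thus $\|\Sigma-\Sigma'\|_F=O(k^{-4})$, while $\|\Sigma^{-1}\|_{\rm op}=V_1/\tau=O(k)$. The Kullback–Leibler divergence between the two laws of $N-1$ rows is therefore $O(Nk^{-6})$. Hence the true columns have law (7), up to total variation $o(1)$.

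**Step 4: hide the false candidates.** Given $u$, the false columns are independent of each other and of the true ones. For each $j\in H_1$ there are exactly $D-1$ of them. They have a common density $f_j$ that does not depend on $u$.

Since $\mu b_jz-\mu^2b_j^2/2\le z^2/2$, and each $j$ is good with probability at least $1/2$,
$$\frac{f_j(x)}{\varphi_N(x)}\le2e^{\zeta^2/2}\exp\big(w_j^Tx^\perp-\|w_j\|^2/2\big).$$
Under $f_j$, the last exponent has law $\mathcal N(\|w_j\|^2/2,\|w_j\|^2)$. By (6), it exceeds $\varepsilon L/2$ with probability smaller than any inverse power of $k$.

Apply Lemma 5 with $\varrho=e^{(1-\varepsilon)L}$, $n=(D-1)|H_1|$ and $n'=P-K$. Then $\xi=o(1)$, and
$$n\varrho/n'=O(De^{-\varepsilon L})=k^{d-\varepsilon\theta+o(1)}\to0 .$$
So the generated vectors and the false columns together are within total variation $o(1)$ of $P-K$ independent null columns.

Form $X$ by shuffling the generated vectors, all the candidates, and the active columns outside $H_1$. Declare the true candidates to be active. The joint law of the design, support and coefficients is now within $o(1)$ of its law under $\mathbb Q$.

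**Step 5: supply the response.** The reduction knows everything in (5) except the scalar $y$. Take a uniformly shifted grid of mesh $1/k$ in $[-k^2,k^2]$. For each grid point, use it in place of $y$ and run the estimator on $(X,Y)$. For the model of Section 2.2, first draw $\sigma$ and undo the rescaling in (1).

Under $\mathbb Q$, we have $|y|=O_P(\sqrt{kN})$. Given the design, the coefficients and $a$, the variable $y$ is Gaussian with variance $\tau$, because of the term $b_0z_0$. Rounding it up to the grid adds an independent uniform variable on $[0,1/k]$. This changes the joint law by $O(1/(k\sqrt\tau))$. Hence, with probability at least $p/2-o(1)$, one of the $O(k^3)$ runs satisfies the event in (4).

**Step 6: recover the spike.** For each run, define $\psi\in\mathbb R^{sD}$ by letting $\psi_{(g,\ell)}$ be the sum of the estimates assigned to the columns $x_{j,\ell}$, $j\in I_g$. In a successful run, $\|\psi\|^2\le9kB$ by Cauchy–Schwarz. Since $|H_2|=o_P(k)$, we also have $\langle\psi,u\rangle\ge\eta k/(2\sqrt s)$. As $sB\le2k$,
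$$\langle\psi/\|\psi\|,u\rangle\ge\eta/9 .$$

Normalize every nonzero $\psi$. Given $u$, these polynomially many unit vectors are independent of the $N+1$ unused rows of $G$. By chi-square concentration and a union bound, the mean squared projection of those rows on each of them is
$$1-\langle\psi/\|\psi\|,u\rangle^2+o_P(1),$$
uniformly over the runs. Output a minimizer $\hat u$. Then $|\langle\hat u,u\rangle|\ge\eta/10$ with probability at least $p/2-o(1)$. This contradicts Hypothesis 1.

If $G$ is standard Gaussian, the minimum is $1+o_P(1)$. Comparing it with $1-\eta^2/100$ therefore gives a test with advantage at least $p/2-o(1)$. When $\theta>1/\varepsilon$, we may take $d=1$ and any $c\in(1/2,1)$, which contradicts Hypothesis 2. ∎

Lemmas 2, 3 and 6 give the main theorem.

**Theorem 1.** Consider the model of Section 2.2 with $\alpha\ne\alpha_*$, and let $\eta>0$.

**(a)** Algorithm 1, with suitable constants $\varepsilon$ and $J$, uses at most $JP$ conditional PIP computations and satisfies
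$$\mathrm{Err}(\hat E)\le r(\alpha)+\eta\quad\text{w.h.p.}$$

**(b)** Under Hypothesis 1, every polynomial-time estimator satisfies
$$\mathrm{Err}(\hat E)\ge r(\alpha)-\eta\quad\text{w.h.p.}$$
For $\theta$ larger than a constant depending on $\alpha$ and $\eta$, Hypothesis 2 can replace Hypothesis 1.

*Proof.* By Lemma 2, $\|\mathrm{PIP}-\gamma\|=o_P(\sqrt k)$. By the triangle inequality, it suffices to prove both statements with $\gamma$ in place of $\mathrm{PIP}$. Part (a) is then Lemma 3.

For (b), we may assume $\alpha<\alpha_*$. We may also clip $\hat E$ to $[0,1]^P$, since this cannot increase its error. Choose $t<t_*(\alpha)$ with $\alpha t^2<2m(t)$ and $\mathbb P(|b|\le t)\ge r(\alpha)-\eta$.

If $\|\hat E\|^2>9k$, then $\|\hat E-\gamma\|\ge3\sqrt k-\sqrt K\ge\sqrt k$ w.h.p. Otherwise Lemma 6, with $\kappa=0$, gives w.h.p.
$$\|\hat E-\gamma\|^2\ge|H|-2\sum_{j\in H}\hat E_j\ge(r(\alpha)-4\eta)k .$$
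Since $\eta$ is arbitrary, (b) follows. ∎

**Corollary 1.** Assume Hypothesis 1, and let $\alpha<\alpha_*$ and $1\le S\le P$. Suppose that $C(\mathcal D)$ satisfies (2) for all $j$ and all $T\ge2$. Then, for every fixed integer $q\ge1$, we have $C(\mathcal D)>P^q$ w.h.p.

*Proof.* Run VC-wTGS for $T=P^{q+4}$ iterations. On datasets with $C(\mathcal D)\le P^q$, summing (2) over $j$ shows that the conditional mean of the error tends to zero. By Theorem 1(b), these datasets have vanishing probability. ∎

**Corollary 2.** Assume Hypothesis 1. In (1), let all $b_j=1$, and let $\tau$ be as in Lemma 6. If $\alpha<2(1+\kappa)$, every list of at most $2k$ covariates computed in polynomial time contains only $o_P(k)$ active covariates.

*Proof.* Apply Lemma 6 with $t=1$ to the indicator of the list. ∎

For $\kappa=0$, the constant $2$ matches the thresholding algorithm analysed in [9].

## 4 Numerical Values

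The maximum defining $\alpha_*$ is attained at $t\approx1.369$, which gives $\alpha_*\approx0.428$. The table evaluates the formulas of Section 2.2.

| $\alpha$ | $0.2$ | $0.3$ | $0.4$ | $\uparrow\alpha_*$ | $>\alpha_*$ |
|---|---|---|---|---|---|
| $t_*(\alpha)$ | $3.13$ | $2.43$ | $1.78$ | $1.37$ | $0$ |
| $r(\alpha)$ | $0.998$ | $0.985$ | $0.925$ | $0.829$ | $0$ |

The optimal polynomial-time error thus jumps from about $0.83$ to $0$ at the threshold. These are limits as $k\to\infty$, not simulation results, and we make no claim about the speed of convergence.

## Appendix A. Proof of Lemma 1

Consider $M$ i.i.d. samples from $\mathcal N(0,I+\vartheta uu^T)$, where $u$ is a random unit vector and $|\vartheta|<1$. Let $\mathcal L^{\le\Delta}$ be the projection of the likelihood ratio, relative to standard Gaussian samples, on polynomials of degree at most $\Delta$. By [19],
$$\mathbb E_0\big(\mathcal L^{\le\Delta}-1\big)^2=\sum_{1\le i\le\Delta/2}\binom{M/2+i-1}{i}\vartheta^{2i}\,\mathbb E\langle u,u'\rangle^{2i},$$
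where $u'$ is an independent copy of $u$.

In our case $s\langle u,u'\rangle\sim\mathrm{Bin}(s,1/D)$ and $s\le D$. Expanding over set partitions bounds its moment of order $2i$ by $(s/D)(2i)^{2i}$. For $i\le s^2/(8eM)$, the binomial coefficient is at most $(eM/i)^i$. The $i$th term is therefore at most
$$\frac sD\Big(\frac{4eMi}{s^2}\Big)^i\le\frac sD\,2^{-i}.$$
Summing over $i$ and applying Cauchy–Schwarz proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Fix $\eta\in(0,1)$. Let $\hat A$ minimize the least-squares residual over all models of size at most $(1+\eta)k$. The following hold w.h.p.:

- $|K-k|\le\eta k$;
- the model $\Gamma$ has squared residual at most $2\tau N$;
- any $\eta k$ or more active coefficients have sum of squares at least $c_\eta k$, for a constant $c_\eta>0$.

Condition on the support and coefficients. A fixed model $A$ has squared residual distributed as $(\|b_{\Gamma\setminus A}\|^2+\tau)\chi^2_{N-|A|}$. Recall that $\mathbb P(\chi_n^2\le xn)\le(ex)^{n/2}$. If $A$ misses at least $\eta k$ active covariates, its squared residual is at most $2\tau N$ with probability at most
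$$\big(4e\tau/(c_\eta k)\big)^{N/4}.$$

There are $e^{O(N)}$ models, and $\tau=o(k)$. A union bound shows that $\hat A$ misses fewer than $\eta k$ active covariates w.h.p. In that case $|\hat A\triangle\Gamma|\le4\eta k$.

Since always $|\hat A\triangle\Gamma|\le2k+K$, we obtain $\mathbb E|\hat A\triangle\Gamma|\le(4\eta+o(1))k$. The vector $\mathrm{PIP}=\mathbb E[\gamma|\mathcal D]$ has mean squared error no larger than that of the indicator of $\hat A$. Let $\eta\to0$. ∎

## Appendix C. Proof of Lemma 3

Define $t_0=\infty$ and $t_{i+1}^2=2(1+2\varepsilon)m(t_i)/\alpha$. We show by induction that, for each fixed $i$,
$$|A_i\setminus\Gamma|=o_P(k),\qquad \big|\{j\in\Gamma\setminus A_i:|b_j|>t_i\}\big|=o_P(k).\tag{8}$$
This is trivial for $i=0$. Assume it for $i$, and choose $\eta_k\to0$ such that $|A_i\setminus\Gamma|\le\eta_kk$ w.h.p.

**Uniform estimates.** Let $\mathcal A$ be the family of models with at most $\eta_kk$ null covariates. When $K\le2k$, it has $e^{o(kL)}$ members. Apply the singular value bound and a union bound. W.h.p., uniformly over $A\in\mathcal A$ and $j\in[P]$, the columns indexed by $\Gamma\cup A\cup\{0,j\}$ have Gram matrix $N(I+o(1))$ in operator norm.

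Consequently $d_j=(1+o(1))/N$. By (3), the rule for adding $j$ is
$$\Lambda_j\ge(1+\varepsilon)L+o(1).\tag{9}$$
The same Gram estimate and $\tau=o(k)$ give
$$\big\|\Pi_AY-X_{\Gamma\setminus A}b_{\Gamma\setminus A}\big\|=o(\sqrt{Nk}).$$
The rescaling in (1) turns $\nu_0\lambda_0$ into $\nu_0\lambda_0\tau/\sigma^2=o_P(Nk)$. Hence, uniformly over $\mathcal A$,
$$R_A=N\big(\|b_{\Gamma\setminus A}\|^2+o_P(k)\big),\qquad \big\|N^{-1}X_{\Gamma\setminus A}^T\Pi_AY-b_{\Gamma\setminus A}\big\|^2=o_P(k).\tag{10}$$

**Null covariates.** Fix $A\in\mathcal A$. The scores $x_j^T\Pi_AY/\|\Pi_AY\|$ for $j\notin\Gamma\cup A$ are i.i.d. standard normal. We have $R_A\ge\|\Pi_AY\|^2$. By (3) and (9), an added covariate must therefore have squared score at least $(2+\varepsilon)L$.

For fixed $\xi>0$ and $n=\lceil\xi k\rceil$, the probability that $n$ scores are this large is at most
$$\binom Pn\big(2e^{-(1+\varepsilon/2)L}\big)^n\le e^{-(\varepsilon/2-o(1))\xi kL}.$$
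A union bound over $\mathcal A$ proves the first part of (8) for $i+1$.

**Active covariates.** Any $o(k)$ of the coefficients have sum of squares $o_P(k)$. So (8) and the law of large numbers give $\|b_{\Gamma\setminus A_i}\|^2\le(m(t_i)+o_P(1))k$.

Use (10) and $-\log(1-x)\ge x$. All but $o_P(k)$ of the indices $j\in\Gamma\setminus A_i$ with $|b_j|>t_{i+1}$ satisfy
$$\Lambda_j\ge(1-o(1))\frac{Nt_{i+1}^2}{2km(t_i)}=(1+2\varepsilon-o(1))L .$$
By (9) they are added, which completes the induction.

**Conclusion.** By (8), $|A_J\triangle\Gamma|\le(\mathbb P(|b|\le t_J)+o_P(1))k$. The recursion is increasing in $t_i$, so $t_i$ decreases to its largest fixed point, which is $t_*(\alpha/(1+2\varepsilon))$. Since $t_*$ is continuous at $\alpha\ne\alpha_*$, it suffices to take $\varepsilon$ small and then $J$ large. ∎
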